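# THE PRICE OF AVOIDING DEGENERACY IN CANDECOMP/PARAFAC FOR $p\times p\times 2$ ARRAYS

Claude

*Autonomous unpublished manuscript*

When $p$ real Candecomp/Parafac components are fitted to a $p\times p\times2$ array with complex eigenvalues, they typically diverge. One may respond by adding components or by bounding their size. We determine the cost of both remedies.

Suppose the eigenvalues are distinct and not all real, and let $\delta$ be their Carleson separation constant. For $1\le m\le p$, the smallest exact real decomposition with $p+m$ components is $\delta^{-1/m}$ times as large as the complex decomposition, up to factors polynomial in $p$ and in two conditioning parameters. For a Gaussian array its size is, with high probability, $2^{p/(2m)}$ up to a power of $p$.

Next, let $p$ components of average norm at most $\kappa$ be fitted to a normalized Gaussian array, with $\kappa$ large and fixed and $p\to\infty$. The smallest relative residual is then $1/\log\kappa$, up to powers of $\log\log\kappa$. The lower bound persists with $m$ extra components as long as $(m/p)\log\kappa$ stays a fixed amount below $\frac12\log2$.

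Key words: Candecomp, Parafac, degenerate solutions, matrix pencils, Blaschke products, random arrays.

## Introduction

The Candecomp/Parafac (CP) model of Carroll & Chang (1970) and Harshman (1970) approximates a real three-way array $\underline X$ by

$$\underline Y=\sum_{r=1}^R a_r\circ b_r\circ c_r, \tag{1}$$

with real vectors chosen to minimize the Frobenius norm $\|\underline X-\underline Y\|$. We call $\sum_r\|a_r\circ b_r\circ c_r\|$ the *size* of the decomposition (1). In a degenerate solution the size is very large, and the components nearly cancel. A minimizer need not exist (De Silva & Lim, 2008), and in that case every minimizing sequence degenerates (Krijnen, Dijkstra, & Stegeman, 2008).

Stegeman (2006) explained the phenomenon for $p\times p\times2$ arrays with slices $X_1,X_2$ and $R=p$; see also Stegeman (2013). The cause is the presence of complex eigenvalues of $X_2X_1^{-1}$, which a large Gaussian array has with overwhelming probability (Bergqvist & Forrester, 2011). The limit of the diverging solutions can be computed (Stegeman & De Lathauwer, 2009), but it is not itself a CP solution.

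There are two natural ways to stay within the CP model. The first is to add components. Almost every $p\times p\times2$ array has rank at most $p+1$ (Ja' Ja', 1979; Ten Berge & Kiers, 1999), so one extra component gives a perfect fit. The second is to constrain or penalize the components (e.g., Giordani & Rocci, 2013). Existence results do not tell us whether either remedy works. They leave open how large the components of the perfect fit are, and how much fit is lost under a bound on the size.

The closest quantitative work concerns conditioning. Breiding & Vannieuwenhoven (2020) and Beltrán, Breiding, & Vannieuwenhoven (2023) show that the condition number of the CP decomposition has infinite mean in several random models. Moving many eigenvalues by a perturbation of low rank is known to be ill-conditioned in control theory (He, Laub, & Mehrmann, 1995). Wang & Jiang (2021) diagonalize pairs of quadratic forms by adding variables, and observe numerically that further variables improve the conditioning. We know of no earlier matching bounds on the size of a CP decomposition in terms of its length or its fit.

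Let $S_R(\underline X)$ be the infimum of the sizes of exact real decompositions with at most $R$ components. Suppose $X_1$ is invertible and $X_2X_1^{-1}$ has distinct eigenvalues. Its spectral projectors $P_j$ give a complex decomposition into $p$ terms with slices $P_jX_1,P_jX_2$. Write $S_{\mathbb C}$ for its size. Scale it so that $\|c_j\|=1$ and $\|a_j\|=\|b_j\|$, and put $\chi=S_{\mathbb C}\|A^{-1}\|_2\|B^{-1}\|_2$. Here $A,B$ have columns $a_j,b_j$, and $\|\cdot\|_2$ is the spectral norm. Let $g$ be the smallest distance between two eigenvalues in the chordal metric

$$d(z,w)=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}} .$$

Finally, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues in the upper half-plane, and define

$$\delta_j=\prod_{l\ne j}\left|\frac{\lambda_j-\lambda_l}{\lambda_j-\bar\lambda_l}\right|,\qquad \delta=\min_j\delta_j .$$

This is the separation constant of Carleson (1958). Our first result expresses the amount of cancellation in terms of it.

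**Theorem 1.** *Let $\underline X$ be a real $p\times p\times2$ array with $X_1$ invertible. Suppose the eigenvalues of $X_2X_1^{-1}$ are distinct and not all real. Then, for $1\le m\le p$,*

$$\frac{g^2}{1500\,p^3\chi}\;\delta^{-1/m}\le\frac{S_{p+m}(\underline X)}{S_{\mathbb C}}\le 2p\,\delta^{-1/m}.$$

We call $\underline X$ *Gaussian* if its entries are independent $N(0,1/p)$ variables. "With high probability" means with probability tending to 1 as $p\to\infty$. The letter $K$ denotes a large absolute constant that may change from line to line.

**Theorem 2.** *Let $\underline X$ be Gaussian. With high probability, $S_{\mathbb C}\le p^K$ and, for all $1\le m\le p$,*

$$p^{-K}\,2^{p/(2m)}\le S_{p+m}(\underline X)\le p^{K}\,2^{p/(2m)} .$$

Thus every perfect fit with $p+1$ components is exponentially degenerate. To obtain polynomial size, on the order of $p/\log p$ extra components are necessary and sufficient.

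Our main result concerns approximation. A Gaussian array has $\|\underline X\|^2\approx2p$, so $p$ orthogonal components of equal norm would each have norm about $\sqrt2$. Let $\varepsilon(R,\kappa)$ be the minimum of $\|\underline X-\underline Y\|/\|\underline X\|$ over all real decompositions (1) of size at most $\kappa p$.

**Theorem 3.** *Let $\underline X$ be Gaussian.*

(i) *For $0<\theta<\frac12\log2$ there is a constant $K_\theta$ such that, with high probability,*

$$\varepsilon(p+m,\kappa)\ge\frac1{K_\theta\,\log\kappa\,\log\log\kappa}$$

*for all $m\ge0$ and all $\kappa$ that satisfy $K_\theta\le\log\kappa\le p/(K_\theta\log p)$ and $m\log\kappa\le(\frac12\log2-\theta)p$.*

(ii) *For every fixed $\kappa\ge K$, with high probability,*

$$\varepsilon(p,\kappa)\le\frac{K(\log\log\kappa)^3}{\log\kappa}.$$

Up to the iterated logarithms, halving the residual requires squaring the average norm of the components. The constant $\frac12\log2$ in (i) is sharp. Indeed, by Theorem 2 the residual is zero when $m\log\kappa\ge(\frac12\log2+\theta)p$, $m\le p$, and $\log\kappa$ exceeds a large multiple of $\log p$.

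The lower bounds rest on the following idea. The determinant of a Gaussian pencil has nearly constant modulus on the Riemann sphere. For a real CP solution, it would be exponentially smaller near the real line than at $\pm i$, unless very small singular values make up the difference. Such singular values force a large size. For Theorem 3 we must also find the cost of creating small singular values on a whole region of the sphere. An uncertainty principle for approximate null vectors gives both bounds on this cost.

## Pencils and the Size of a Decomposition

For $z\in\mathbb C$, put $\zeta_z=(-z,1)^T/\sqrt{1+|z|^2}$ and

$$X[z]=\frac{X_2-zX_1}{\sqrt{1+|z|^2}},\qquad c[z]=\zeta_z^Tc .$$

For a unit vector $c$ we have $|c[z]|=d(z,c_2/c_1)$. Let $h(z)=d(z,\bar z)$. If the unit vector $c$ is real, then $|c[z]|\ge h(z)/2$ and $|c[i]|=1/\sqrt2$.

Integrals $\int\cdot\,dz$ are taken with respect to the uniform probability measure on the Riemann sphere. Under this measure, $h(z)$ and $d(z,w)^2$ are each uniform on $[0,1]$, for any fixed $w$.

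Singular values $\sigma_j$ are listed in decreasing order and padded with zeros. We use the inequalities of Mirsky and Horn (Bhatia, 1997):

$$\sum_j\big(\sigma_j(M)-\sigma_j(M')\big)^2\le\|M-M'\|^2,\qquad \prod_{j\le k}\sigma_j(MM')\le\prod_{j\le k}\sigma_j(M)\sigma_j(M').$$

**Lemma 1.** *Let $\underline Y$ have a decomposition (1) of size at most $S$, with $R\ge p$ and unit vectors $c_r$. Let $\tau>0$. There are numbers $v>0$ and $\hat\sigma_1(z),\dots,\hat\sigma_R(z)$ such that, for all $z$:*

(i) $\prod_j\hat\sigma_j(z)=v\prod_r|c_r[z]|$;

(ii) $\hat\sigma_j(z)\ge\sigma_j(Y[z])$ *and* $\hat\sigma_j(z)\ge\tau\min_r|c_r[z]|$;

(iii) $\sum_j\big(\hat\sigma_j(z)-\sigma_j(Y[z])\big)^2\le2\tau S+\tau^2R$.

*Proof.* Scale so that $\|a_r\|=\|b_r\|$. Then $\|A\|^2=\|B\|^2\le S$. Let $D=\operatorname{diag}(c_r[z])$, and let $\hat\sigma_j(z)$ be the $R$ largest singular values of

$$\begin{bmatrix}A\\ \sqrt\tau I\end{bmatrix}D\begin{bmatrix}B\\ \sqrt\tau I\end{bmatrix}^T=\begin{bmatrix}Y[z]&\sqrt\tau AD\\ \sqrt\tau DB^T&\tau D\end{bmatrix}.$$

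The outer factors on the left have full column rank and do not depend on $z$, which gives (i). The matrices $Y[z]$ and $\tau D$ are submatrices, which gives (ii). Mirsky's inequality gives (iii). □

## Exact Decompositions with $p+m$ Components

Let $\beta(z)=\prod_{j=1}^n(z-\lambda_j)/(z-\bar\lambda_j)$ be the Blaschke product of the eigenvalues. Note that $\delta_j=2\operatorname{Im}\lambda_j\,|\beta'(\lambda_j)|$.

For $\operatorname{Im}z>0$, let $E_z$ denote expectation over real $x$ with density $\operatorname{Im}z/(\pi|x-z|^2)$. Poisson's formula says that $E_z\log|x-\lambda|=\log|z-\lambda|$ when $\operatorname{Im}\lambda\le0$. Put $\omega=|z+i|/\sqrt{1+|z|^2}=\sqrt{1+h(z)}$. For real $c$ it follows that

$$\begin{aligned}E_z\log|c[x]|&=\log|c[z]|-\log\omega,\\ E_z\log|\det X[x]|&=\log|\det X[z]|-p\log\omega-\log|\beta(z)|.\end{aligned} \tag{2}$$

**Lemma 2.** *Let $X_1$ and $X[z]$ be invertible, $\operatorname{Im}z>0$, and $1\le m\le p$. Then*

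$$S_{p+m}(\underline X)\ge\frac{h(z)\,\sigma_p(X[z])}{90\,p^2}\,|\beta(z)|^{-1/m}.$$

*Proof.* Consider a decomposition of size $S$ with $R=p+m$ components. Put $\gamma=\sigma_p(X[z])/p\le S/p$, and apply Lemma 1 with $\tau=\gamma^2/(3S)$. The bound in (iii) is at most $\gamma^2$. Hence

$$\prod_j\hat\sigma_j(z)\le e\,|\det X[z]|\,\gamma^m .$$

For real $x$, put $\ell(x)=\min_r|c_r[x]|$. By (ii),

$$\prod_j\hat\sigma_j(x)\ge|\det X[x]|\,(\tau\ell(x))^m .$$

By (i) and (2), $E_z\log\prod_j\hat\sigma_j(x)=\log\prod_j\hat\sigma_j(z)-R\log\omega$. Combining these three relations with (2), and using $\omega\ge1$, we get

$$|\beta(z)|^{-1/m}\le e\,(\gamma/\tau)\exp(-E_z\log\ell(x)).$$

The angle $\arctan x$ has density at most $2/(\pi h(z))$. Therefore $\ell(x)<t$ has probability at most $2Rt/h(z)$, and $\exp(-E_z\log\ell(x))\le2eR/h(z)$. The lemma follows, since $R\le2p$ and $12e^2<90$. □

The upper bound comes from a quadrature formula. Its nodes and weights are those of Clark (1972).

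**Lemma 3.** *Let $\lambda_1,\dots,\lambda_k$ be distinct points in the upper half-plane, with separation constant $\delta$. Let $\underline Y_j$ be a complex rank-1 array with third-mode vector $(1,\lambda_j)$. Then $\sum_j2\operatorname{Re}\underline Y_j$ has a real decomposition with $2k+1$ components and size at most $4\sqrt2\,k\,\delta^{-1}\sum_j\|\underline Y_j\|$.*

*Proof.* Let $\beta$ be the Blaschke product of these $k$ points, and put

$$\Theta=-\beta^2\,\frac{z-i}{z+i},\qquad W=\frac{\beta}{(z+i)(1-\Theta)}=\frac1{(z+i)\beta^{-1}+(z-i)\beta}.$$

The function $\Theta$ is a Blaschke product of degree $2k+1$ with $\Theta(\infty)=-1$. So $\Theta=1$ has $2k+1$ simple solutions $x_r$, all real. Put $w_r=1/|\Theta'(x_r)|$. Partial fractions give

$$i\,\frac{1+\Theta(z)}{1-\Theta(z)}=\sum_r\frac{2w_r}{x_r-z}.$$

Taking imaginary parts at $z=\lambda_j$, we find

$$\sum_r\frac{w_r}{|x_r-\lambda_j|^2}=\frac1{2\operatorname{Im}\lambda_j}. \tag{3}$$

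The function $W$ is real on the real line and is $O(1/z)$ at infinity. Its poles are the $x_r$, with real residues of modulus $w_r/|x_r+i|$. It vanishes at $\lambda_j$ and $\bar\lambda_j$, and $W'(\lambda_j)=\beta'(\lambda_j)/(\lambda_j+i)$.

Write $\underline Y_j=W'(\lambda_j)\,f_j\circ g_j\circ(1,\lambda_j)$ with $\|f_j\|=\|g_j\|$. Since $|\lambda_j+i|\le\sqrt2\,\|(1,\lambda_j)\|$, we have

$$\|f_j\|^2\le2\sqrt2\,\operatorname{Im}\lambda_j\,\|\underline Y_j\|/\delta. \tag{4}$$

Define

$$F(z)=\sum_j\Big(\frac{f_j}{z-\lambda_j}+\frac{\bar f_j}{z-\bar\lambda_j}\Big),$$

and define $G$ in the same way from the $g_j$. The array $W(z)\,F(z)\circ G(z)\circ(1,z)$ is $O(z^{-2})$ at infinity, so its residues sum to zero. Its residue at $\lambda_j$ is $\underline Y_j$. Hence

$$\sum_j2\operatorname{Re}\underline Y_j=-\sum_r\operatorname{Res}(W,x_r)\,F(x_r)\circ G(x_r)\circ(1,x_r).$$

This decomposition is real and has size $\sum_rw_r\|F(x_r)\|\|G(x_r)\|$. By the inequalities of Cauchy–Schwarz and Minkowski, together with (3), the size is at most

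$$\Big(\sum_j\frac{2\|f_j\|}{\sqrt{2\operatorname{Im}\lambda_j}}\Big)^2 .$$

Now use (4) and Cauchy–Schwarz once more. □

### Proof of Theorem 1

Give the pair $\{j,l\}$ the weight $-\log|(\lambda_j-\lambda_l)/(\lambda_j-\bar\lambda_l)|>0$. Partition $\lambda_1,\dots,\lambda_n$ into $m$ classes, possibly empty, so that the total weight within classes is minimal. Moving one point cannot lower this total. So at each point, the weight within its own class is at most a fraction $1/m$ of its total weight. Each class therefore has separation constant at least $\delta^{1/m}$. This is the argument used to factor interpolating Blaschke products (Garnett, 1981).

Apply Lemma 3 to each nonempty class, and keep the terms that belong to real eigenvalues. We obtain at most $p+m$ components. Since $k\le p/2$ in each class, their size is at most $2p\,\delta^{-1/m}S_{\mathbb C}$.

For the lower bound, choose $j$ with $\delta_j=\delta$ and a point $z$ with $d(z,\lambda_j)=g/(4p)$. Then $\operatorname{Im}z>0$ and $h(z)\ge g/2$. The complex decomposition gives $\sigma_p(X[z])\ge gS_{\mathbb C}/(4p\chi)$. The factors of $|\beta(z)|$ are $d(z,\lambda_l)/d(z,\bar\lambda_l)$, so

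$$|\beta(z)|\le\Big(\frac{4p+1}{4p-1}\Big)^{p/2}\delta\le2\delta .$$

Lemma 2 completes the proof. □

## Random $p\times p\times2$ Arrays

From now on $\underline X$ is Gaussian. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). We may therefore assume that $\|[X_1\ X_2]\|_2\le3$, and likewise for the transposed slices. Put

$$H_z(s)=X[z]^*X[z]+s^2I .$$

**Lemma 4.** *For all $z$ and $s\ge0$,*

$$E\det H_z(s)\le p^Ke^{-p+2sp},\qquad E|\det X[z]|^{-1/2}\le p^Ke^{p/4}. \tag{5}$$

*With high probability, the following hold for all $z$:*

$$-K\log p\le p+\log\det H_z(s)\le K(sp+\log p)\qquad(s\ge1/p), \tag{6}$$

$$\operatorname{tr}H_z(s)^{-1}\le Kp/s\qquad(s\ge(\log p)/p). \tag{7}$$

*Proof.* The entries of $X[z]$ are independent and centered, with variance $1/p$. Expansion in minors gives

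$$E\det H_z(s)=\sum_ks^{2k}\binom pk^2\frac{(p-k)!}{p^{p-k}}\le\frac{p!}{p^p}\sum_k\frac{(sp)^{2k}}{k!^2}.$$

This proves the first bound in (5).

Next, $|\det X[z]|^2$ is the product of the squared distances of each column to the span of the earlier columns. Suppose this span has codimension $k$. Conditionally on the earlier columns, $p$ times the squared distance is a quadratic form in real standard normal variables. Its eigenvalues lie in $[0,1]$ and sum to $k$. Its Laplace transform is thus at most $(1+2t)^{-k/2}$, which is that of a chi-square variable with $k$ degrees of freedom. Hence its moment of order $-1/4$ is at most $k^{-1/4}(1+K/k)$. Multiplying over $k$ gives the second bound.

Markov's inequality gives (6) on a $p^{-2}$-net of the sphere, for dyadic $s\le8$. Moving $z$ by $p^{-2}$ changes each singular value by $O(p^{-2})$, and so changes $\log\det H_z(s)$ by $O(1)$. Monotonicity in $s$ covers the remaining $s\le8$, and the case $s>8$ is immediate. Finally, (7) follows from (6) and

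$$\log\det H_z(\sqrt2s)-\log\det H_z(s)\ge\tfrac12s^2\operatorname{tr}H_z(s)^{-1}.\qquad\square$$

### Proof of Theorem 2

All statements in this proof hold with high probability. By (5) and (6),

$$1+p^{-2}\sigma_p(X[i])^{-2}\le\frac{\det H_i(1/p)}{\det H_i(0)}\le p^K .$$

So $\sigma_p(X[i])\ge p^{-K}$. In the same way $\sigma_p(X_1)\ge p^{-K}$, and hence all eigenvalues have modulus at most $p^K$.

By (5) and the inequalities of Markov and Jensen, $E_i\log|\det X[x]|\ge-p/2-K\log p$. Then (2) and (6) give $|\beta(i)|\le p^K2^{-p/2}$. The lower bound now follows from Lemma 2.

For the upper bound, we first show that $g\ge p^{-K}$. The two closest eigenvalues and their conjugates form a set of $k\le4$ points. Take a real generalized Schur form whose leading $k\times k\times2$ block has these eigenvalues. This block has bounded norm, and the discriminant of its determinant is at most $Kg^2$ in modulus.

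By the Łojasiewicz inequality on a compact set (Bochnak, Coste, & Roy, 1998), the block is within $Kg^{\alpha}$ of a real block with zero discriminant, for an absolute constant $\alpha>0$. So $\underline X$ is within $Kg^\alpha$ of the real zero set of the discriminant of the whole pencil. This discriminant is a nonzero form of degree $2p(p-1)$ in $2p^2$ variables.

For a nonzero form of degree $D$ in $N$ variables, a uniform unit vector lies within $t$ of its real zero set with probability at most $KDNt$ (Bürgisser, Cucker, & Lotz, 2008). Taking $t=p^{-5}$ gives $g\ge p^{-K}$.

Let $q(z)=\det(X_2-zX_1)$, and let $\lambda$ be any eigenvalue. On the disc $|z-\lambda|\le g/p$, the function $|(z-\lambda)/q(z)|^{1/2}$ is subharmonic, and $(1+|z|^2)^{p/2}$ varies by a bounded factor. By (5), $\int|\det X[z]|^{-1/2}dz\le p^Ke^{p/4}$. The sub-mean value inequality therefore gives

$$|q'(\lambda)|\ge p^{-K}e^{-p/2}(1+|\lambda|^2)^{p/2}. \tag{8}$$

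The spectral projector of $\lambda$ is $-X_1\operatorname{adj}(X_2-\lambda X_1)/q'(\lambda)$. By (6),

$$\|\operatorname{adj}X[\lambda]\|_2^2\le p^2\det H_\lambda(1/p)\le p^Ke^{-p}.$$

So the projector has norm at most $p^K$, and $S_{\mathbb C}\le p^K$.

The polynomial $q/\beta$ has degree $p$. By (6), its modulus on the real line is at most $p^Ke^{-p/2}|z+i|^p$. The maximum principle extends this bound to the upper half-plane, where $|z+i|^2\le2(1+|z|^2)$. Evaluating at $\lambda_j$ and using (8), we get $|\beta'(\lambda_j)|\ge p^{-K}2^{-p/2}$. Since $2\operatorname{Im}\lambda_j\ge g$, it follows that $\delta\ge p^{-K}2^{-p/2}$. Theorem 1 gives the upper bound. □

## Approximate Null Vectors of a Random Pencil

The next lemma shows that approximate null vectors at different points of the sphere are nearly orthogonal.

**Lemma 5.** *With high probability, the following holds for all $z,w$ and all $s\ge(\log p)/p$. If $u_0,v_0\in\mathbb C^p$ are unit vectors with $\|X[z]u_0\|\le s$ and $\|X[w]v_0\|\le s$, then*

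$$|u_0^*v_0|^2\,d(z,w)^2\le Ks .$$

*Proof.* It suffices to treat $z,w$ in a $p^{-2}$-net and dyadic $s\le1$. Write $d=d(z,w)$. For $u,v\in\mathbb C^p$, put

$$\rho(u,v)=\frac{|u^*v|^2}{(p+\|u\|^2)(p+\|v\|^2)} .$$

Let $p\Gamma$ be the Gram matrix of $u,\bar u,v,\bar v$, and let $Z$ be the Gram matrix of $\zeta_z,\bar\zeta_z,\zeta_w,\bar\zeta_w$. Integrating over the $p$ independent rows of $[X_1\ X_2]$ gives

$$E\exp\big(-\|X[z]u\|^2-\|X[w]v\|^2\big)=\det\big((I+\Gamma)*Z\big)^{-p/2},$$

where $*$ is the entrywise product.

Let $J$ be $I+\Gamma$ rescaled to have unit diagonal. Since $Z$ is a correlation matrix, the eigenvalues of $J*Z$ are majorized by those of $J$ (Bapat & Sunder, 1985). They lie in $(0,4]$, where $\log x+x^2/32$ is concave. Also, $|J_{13}|^2=\rho$ and $1-|Z_{13}|^2=d^2$. Hence

$$\log\frac{\det((I+\Gamma)*Z)}{\det(I+\Gamma)}=\log\frac{\det(J*Z)}{\det J}\ge\frac{\|J\|^2-\|J*Z\|^2}{32}\ge\frac{\rho d^2}{16}.$$

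It follows that

$$E\iint e^{-u^*H_z(s)u-v^*H_w(s)v}\,e^{p\rho d^2/32}\,du\,dv\le\iint\frac{e^{-s^2(\|u\|^2+\|v\|^2)}}{\det(I+\Gamma)^{p/2}}\,du\,dv. \tag{9}$$

The matrix $\Gamma$ is unitarily similar to $\Lambda=(2/p)U^TU$, where $U=[\operatorname{Re}u,\operatorname{Im}u,\operatorname{Re}v,\operatorname{Im}v]$. By the Wishart change of variables, the right side of (9) equals

$$\frac{(\pi p/2)^{2p}}{\pi^3\prod_{j=0}^3\Gamma(\frac{p-j}2)}\int_{\Lambda>0}e^{-ps^2\operatorname{tr}\Lambda/2}\,\frac{(\det\Lambda)^{(p-5)/2}}{\det(I+\Lambda)^{p/2}}\,d\Lambda ,$$

where $\Gamma(\cdot)$ is the gamma function. The quotient of determinants is at most 1, so the integral is at most $K(ps^2)^{-10}$. By Stirling's formula, (9) is at most $p^K(\pi e)^{2p}$.

Given $\underline X$, let $u,v$ be independent complex Gaussian vectors with covariances $H_z(s)^{-1}$ and $H_w(s)^{-1}$. By (6), the normalizing constant of their density satisfies

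$$\frac{\pi^{2p}}{\det H_z(s)\det H_w(s)}\ge(\pi e)^{2p}e^{-Ksp}.$$

Markov's inequality now shows that, with high probability and for all $z,w,s$ under consideration,

$$E_{u,v}\,e^{p\rho d^2/32}\le e^{Ksp}. \tag{10}$$

Shift the law of $(u,v)$ by $t(u_0,v_0)$, where $t^2=p/s$, and write $E'$ for the new expectation. The relative entropy of the shifted law is at most $4sp$. So (10) and the entropy inequality give $d^2E'\rho\le Ks$.

On the other hand, $E'u^*v=t^2u_0^*v_0$. By (7), both $E'(p+\|u\|^2)$ and $E'(p+\|v\|^2)$ are at most $Kt^2$. Cauchy–Schwarz and independence give $|u_0^*v_0|^2\le KE'\rho$, which proves the lemma. □

For $(\log p)/p\le\eta\le1/2$, define

$$M_z=(X[z]^*X[z]+\eta^2I)^{-1/4},\qquad L_z=(X[z]X[z]^*+\eta^2I)^{-1/4}.$$

**Corollary 1.** *With high probability, for all such $\eta$, all $z$, and all $p\times p\times2$ arrays $\underline\Delta$,*

$$\int\|M_zM_w\|_2^2\,dw\le K\eta^{-1}\log^2(1/\eta), \tag{11}$$

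$$\int\|L_w\Delta[w]M_w\|^2\,dw\le K\eta^{-1}\log^2(1/\eta)\,\|\underline\Delta\|^2. \tag{12}$$

*Proof.* Divide the singular values of $X[z]$ and $X[w]$ into $O(\log(1/\eta))$ bands, with upper ends $\eta,2\eta,4\eta,\dots$. By Lemma 5, the block of $M_zM_w$ belonging to bands $s,s'$ has squared spectral norm at most

$$\frac{K\max(s,s')}{ss'\,d(z,w)^2}.$$

Summing over the blocks gives $\|M_zM_w\|_2^2\le K\log(1/\eta)/(\eta\,d(z,w)^2)$. Also, $\|M_zM_w\|_2^2\le\eta^{-2}$. Integrating the smaller of these bounds gives (11). By transposition, (11) also holds for $L$.

For (12) we use the almost orthogonality argument of Cotlar and Stein. Let $\mathcal A$ map a matrix $Q$ to the function $w\mapsto L_wQM_w$. The operator $\mathcal A\mathcal A^*$ has a kernel of norm at most $\|L_zL_w\|_2\|M_zM_w\|_2$. By Cauchy–Schwarz and Schur's test, $\|\mathcal A\|^2$ is bounded by the right side of (11). Apply this to both slices of $\underline\Delta$. □

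## The Loss of Fit under a Bound on the Size

We prove Theorem 3(i), on the event where (6), (7), and (12) hold. Put $\eta=c_\theta/\log\kappa$, where $c_\theta>0$ is a small constant chosen below. If $K_\theta$ is large enough, then $(\log p)/p\le\eta\le1/2$ and $m\le p$.

Let $\underline Y$ have $R=p+m$ components and size at most $\kappa p$. Put $\underline\Delta=\underline Y-\underline X$. Since $\|\underline X\|^2\approx2p$, it suffices to derive a contradiction from

$$\|\underline\Delta\|^2\le\frac{\theta\,\eta^2p}{K\log^2(1/\eta)}. \tag{13}$$

Consider the zone $\mathcal Z=\{z:\theta/2\le h(z)\le\theta\}$, which has measure $\theta/2$. Put

$$b(z)=\eta p+\|L_z\Delta[z]M_z\|^2 .$$

By (12) and (13), the mean of $b$ over $\mathcal Z$ is at most $2\eta p$. Apply Lemma 1 with $\tau=\eta/\kappa$. We estimate $\prod_j\hat\sigma_j$ from above at $i$, and from below on $\mathcal Z$.

*The point $i$.* By Lemma 1(iii), (13), and Mirsky's inequality, the numbers $e_j=|\hat\sigma_j(i)-\sigma_j(X[i])|$ satisfy $\sum_je_j\le K\sqrt\eta\,p$. With $s=\eta^{1/4}$, we have

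$$\log\hat\sigma_j(i)\le\tfrac12\log\big(\sigma_j(X[i])^2+s^2\big)+e_j/s .$$

Summing over $j$ and using (6) and $s\le1$, we obtain

$$\sum_j\log\hat\sigma_j(i)\le-p/2+K\eta^{1/4}p. \tag{14}$$

*The zone $\mathcal Z$.* The singular values of $L_zX[z]M_z$ are $\sigma/\sqrt{\sigma^2+\eta^2}$, where $\sigma$ runs over those of $X[z]$. By (7), their squared distances to 1 sum to at most $K\eta p$. So the singular values $t_j$ of $L_zY[z]M_z$ satisfy $\sum_j(t_j-1)^2\le Kb(z)$.

Let $k$ be the number of $t_j$ that are at least $1/2$. Then

$$p-k\le\min(p,Kb(z)),\qquad\sum_{j\le k}\log t_j\ge-K\sqrt{p\,b(z)} .$$

The numbers $\sigma_j(L_z)\sigma_j(M_z)$ all exceed $1/4$. By (6), their product is at most $p^Ke^{p/2}$. Horn's inequality therefore gives

$$\sum_{j\le k}\log\sigma_j(Y[z])\ge-p/2-K\sqrt{p\,b(z)} .$$

For $j\le k$ we use the first bound in Lemma 1(ii). For the other $R-k$ indices we use the second, which gives $\hat\sigma_j(z)\ge\eta\theta/(4\kappa)$. Hence

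$$\sum_j\log\hat\sigma_j(z)\ge-p/2-K\sqrt{p\,b(z)}-\big(m+Kb(z)\big)\log\frac{4\kappa}{\eta\theta}. \tag{15}$$

*Comparison.* By Lemma 1(i), the left side of (14) minus the left side of (15) equals $-\sum_r\log(\sqrt2\,|c_r[z]|)$. For real $c$, the mean of $\log|c[z]|$ over a circle on which $h$ is constant does not depend on $c$, by rotational symmetry. Poisson's formula shows that it equals $\frac12\log(1+h)-\log2$. So the mean of the difference over $\mathcal Z$ is at least $R(\log2-\theta)/2$.

Averaging (14) and (15) over $\mathcal Z$, we conclude that

$$\Big(\tfrac12\log2-\tfrac\theta2\Big)p\le K\eta^{1/4}p+(m+K\eta p)\log\frac{4\kappa}{\eta\theta}.$$

Choose $c_\theta$ small and then $K_\theta$ large. Since $m\le p/\log\kappa$, the right side is at most $m\log\kappa+\theta p/4$. This contradicts the assumption on $m\log\kappa$, and proves Theorem 3(i). □

## Bounded Solutions with Nearly Optimal Fit

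For Theorem 3(ii), we first move $\underline X$ to a nearby singular pencil, and then decompose a small perturbation of that pencil. We say that $\underline Y$ has *deficiency* $n$ if some subspace $V\subset\mathbb R^p$ satisfies

$$\dim(Y_1V+Y_2V)\le\dim V-n .$$

**Lemma 6.** *Let $\underline Y$ have deficiency $n\ge1$, with $\|[Y_1\ Y_2]\|_2\le3$. Put $k=\lfloor p/n\rfloor+2$, and let $0<\gamma\le1$. There is an array $\underline Y'$ with $\|\underline Y-\underline Y'\|^2\le2\gamma^2p$ that is a sum of $p$ real rank-1 arrays, each of norm at most $(Kk/\gamma)^k$.*

*Proof.* We use a staircase reduction (Van Dooren, 1979) with the nodes $x_l=l/k$. Choose $V'\supset Y_1V+Y_2V$ of dimension $a=\dim V-n$. The pencil from $V$ to $V'$ has order $a\times(a+n)$.

Choose $V_1\subset V$ of dimension $\min(n,a)$ on which $Y_2-x_1Y_1$ vanishes. Choose $V_1'\subset V'$ of the same dimension, containing $Y_1V_1$. This splits off a square diagonal block with slices $D_1$ and $x_1D_1$. The remaining pencil still has $n$ more columns than rows. Repeat with new nodes until only $n$ columns are left.

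Apply the transposed procedure, with new nodes, to the pencil from $V^\perp$ to $V'^\perp$. This leaves $n$ rows. The leftover rows and columns meet in a zero block, which we place in the middle and give an unused node.

In orthonormal bases, $\underline Y$ is now block upper triangular with at most $k$ diagonal blocks. These have slices $D_l$ and $x_lD_l$, with distinct nodes $x_l$. Define $\underline Y'$ by raising all singular values of the $D_l$ that are below $\gamma$ to $\gamma$. Then $\|\underline Y-\underline Y'\|^2\le2\gamma^2p$.

The matrix $Y_2'Y_1'^{-1}$ is block triangular with distinct scalar diagonal blocks, so it is diagonalizable. On the circles $|z-x_l|=1/(2k)$, a Neumann series with at most $k$ terms gives

$$\|(Y_2'-zY_1')^{-1}\|_2\le(Kk/\gamma)^k .$$

By contour integration, the spectral projectors $P_l$ satisfy a bound of the same form. Now $\underline Y'=\sum_l(P_lY_1')\circ(1,x_l)$, and the ranks of the $P_l$ sum to $p$. Singular value decompositions of the matrices $P_lY_1'$ give the required components. □

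**Lemma 7.** *Fix an integer $N\ge K$. With high probability, there is an array $\underline Y$ of deficiency at least $p/(KN\log^2N)$ such that*

$$\|[Y_1\ Y_2]\|_2\le3,\qquad\|\underline X-\underline Y\|^2\le Kp/N^2 .$$

*Proof.* We construct many polynomial vectors that are approximate null vectors at every point of the sphere, and then make them exact null vectors. We use the standard expansion of Gaussian matrix moments by Wick's formula, in which only noncrossing pairings contribute to the limit (Mingo & Speicher, 2017). All limits are in probability, with $N$ fixed.

*Step 1: approximate polynomial null vectors.* Give the binary forms of degree $N-1$ the orthonormal basis

$$e_a(\zeta)=\binom{N-1}a^{1/2}\zeta_1^{N-1-a}\zeta_2^a,\qquad0\le a<N,$$

and give the forms of degree $N$ the corresponding basis. Then $\sum_a|e_a(\zeta_z)|^2=1$ and $\int e_a\bar e_b\,dz=\delta_{ab}/N$.

Multiplication by $\zeta_1$ and by $\zeta_2$ is given by $(N+1)\times N$ matrices $G_1$ and $G_2$. Their nonzero entries in column $a$ are $\sqrt{(N-a)/N}$ in row $a$ and $\sqrt{(a+1)/N}$ in row $a+1$, respectively. Thus

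$$G_1G_1^T+G_2G_2^T=I,\qquad G_1^TG_1+G_2^TG_2=\tfrac{N+1}NI. \tag{16}$$

The matrix $T=G_1\otimes X_1+G_2\otimes X_2$ represents the map $u(\zeta)\mapsto(\zeta_1X_1+\zeta_2X_2)u(\zeta)$ on $\mathbb R^p$-valued forms.

By (16), each noncrossing pairing in a moment of $T^TT$ has the same value as it has when $T$ is replaced by an $(N+1)p\times Np$ matrix with independent $N(0,1/(Np))$ entries. So $T^TT$ has the same Marchenko–Pastur limit law. Interlacing with the quarter-circle law of a square matrix of order $(N+1)p$ gives two counts. With high probability, $T$ has at least $p$ singular values below $4/N$, and at most $Kp$ below $5/N$.

Let $f$ be continuous, with $0\le f\le1$, equal to 1 up to $(4/N)^2$ and equal to 0 from $(5/N)^2$ on. Put $\Pi=f(T^TT)$, with $p\times p$ blocks $\Pi_{ab}$, and put $\Omega=\sum_a\Pi_{aa}$. Then $p\le\operatorname{tr}\Omega\le Kp$.

*Step 2: $\Omega$ has many large eigenvalues.* Let $u$ be a Gaussian vector-valued form with covariance $\Pi$. Let $\Pi_z$ be the covariance of $u(\zeta_z)$. Then $0\le\Pi_z\le I$ and $\Omega=N\int\Pi_z\,dz$. Take $\eta=1/N$ in Corollary 1, and put $t_z=\operatorname{tr}(\Pi_zM_z^{-4})$. We have

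$$\int t_z\,dz=\frac{\operatorname{tr}(\Pi T^TT)}{N+1}+\frac{\operatorname{tr}\Pi}{N^3}\le\frac{Kp}{N^3}.$$

The fourth power of the Schatten 4-norm of $\Pi_z^{1/2}M_z^{-1}$ is $\operatorname{tr}(\Pi_zM_z^{-2}\Pi_zM_z^{-2})$, which is at most $t_z$. So Hölder's inequality gives

$$\operatorname{tr}(\Pi_z\Pi_w)=\|\Pi_z^{1/2}\Pi_w^{1/2}\|^2\le\sqrt{t_zt_w}\,\|M_zM_w\|_2^2 .$$

Integrating and using (11), we get $\operatorname{tr}\Omega^2\le Kp\log^2N$.

The eigenvalues of $\Omega$ that are at least $1/2$ sum to at least $p/2$. By Cauchy–Schwarz, there are at least $p_0=\lfloor p/(K\log^2N)\rfloor$ of them.

*Step 3: isotropy.* For every $k\ge0$ we claim that

$$\operatorname{tr}(\Omega^k\Pi_{ab})=\delta_{ab}\,N^{-1}\operatorname{tr}\Omega^{k+1}+o(p). \tag{17}$$

Approximate $f$ uniformly by polynomials. This shows that $p^{-1}\operatorname{tr}(\Omega^k\Pi_{ab})$ has a deterministic limit. It also shows that the limit is unchanged if $X_1,X_2$ are replaced by complex Gaussian matrices, and transposes by adjoints.

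In the complex model, $SU(2)$ acts on the pair of slices and preserves its law. This action conjugates $\Pi$ by $\varrho\otimes I$, where $\varrho$ is the irreducible unitary representation on forms of degree $N-1$. It leaves $\Omega$ unchanged. Hence the $N\times N$ limit matrix commutes with $\varrho$, and is scalar by Schur's lemma. This proves (17).

*Step 4: many independent forms.* Put $n_0=\lfloor p_0/(4N)\rfloor$. Given $\underline X$, take $n_0$ independent copies of $u$. Let $U_1,\dots,U_{n_0}$ be their $p\times N$ coefficient matrices, and put $U=[U_1\ \cdots\ U_{n_0}]$.

Expand the conditional mean of $\operatorname{tr}(UU^T)^r$ by Wick's formula. Since $N$ is fixed and $\|\Pi_{ab}\|_2\le1$, only noncrossing pairings reach the order $p^{r+1}$, and the conditional variance is $O(p^{2r})$. A noncrossing pairing is evaluated by removing adjacent pairs one at a time. By (17), the two rules needed are

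$$E\,UU^T=n_0\Omega,\qquad E\,U^T\Omega^kU=N^{-1}\operatorname{tr}(\Omega^{k+1})\,I+o(p),$$

with the error measured in spectral norm. The same rules hold for $\tilde U=\Omega^{1/2}Q/\sqrt N$, where $Q$ is a $p\times n_0N$ standard Gaussian matrix. So $U^TU/p$ and $\tilde U^T\tilde U/p$ have the same compactly supported limit law.

By Step 2, $\tilde U^T\tilde U\ge Q_0^TQ_0/(2N)$, where $Q_0$ is a $p_0\times n_0N$ standard Gaussian matrix. Since $n_0N\le p_0/4$, we have $\tilde U^T\tilde U\ge p_0I/(9N)$ with high probability. Therefore all but $o(p)$ eigenvalues of $U^TU$ are at least $\mu=p_0/(10N)$.

*Step 5: the array $\underline Y$.* Define the $2p\times n_0(N+1)$ matrix

$$\Xi=\begin{bmatrix}U_1G_1^T&\cdots&U_{n_0}G_1^T\\ U_1G_2^T&\cdots&U_{n_0}G_2^T\end{bmatrix}.$$

By (16) and Step 4, all but $o(p)$ eigenvalues of $\Xi^T\Xi$ are at least $\mu$. The matrix $[X_1\ X_2]\,\Xi$ contains the coefficients of the images of our forms under $T$. The forms lie in the range of $\Pi$, so

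$$\|[X_1\ X_2]\,\Xi\|^2\le25\|U\|^2/N^2\le Kn_0p/N^2 .$$

Let $P$ be the orthogonal projector onto the range of $\Xi$, and put $[Y_1\ Y_2]=[X_1\ X_2](I-P)$. This matrix has spectral norm at most 3, and

$$\|\underline X-\underline Y\|^2\le\frac{Kn_0p}{N^2\mu}+o(p)\le\frac{Kp}{N^2}.$$

Finally, let $V$ be the range of $U$. The range of $\Xi$ lies in $V\oplus V$ and is annihilated by $[Y_1\ Y_2]$. Hence

$$\dim V-\dim(Y_1V+Y_2V)\ge\operatorname{rank}\Xi-\dim V\ge n_0(N+1)-o(p)-n_0N .$$

With high probability, the right side is at least $n_0/2$. This proves the lemma. □

### Proof of Theorem 3(ii)

Apply Lemma 6 with $\gamma=1/N$ to the array from Lemma 7. Here $k\le KN\log^2N$. We obtain $p$ real components, each of norm at most $\exp(KN\log^3N)$, with relative residual at most $K/N$. Now take $N$ to be a sufficiently small constant multiple of $\log\kappa/(\log\log\kappa)^3$. □

## Discussion

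For a large Gaussian $p\times p\times2$ array, a best approximation exists at $R=p+1$, but the degeneracy is still there. By Theorem 2, each doubling of the number of extra components only takes the square root of the size, up to polynomial factors. By Theorem 3, a bound on the size leaves a residual that decreases only logarithmically in the bound. The results have three further consequences.

- *Slow convergence.* Let gradient flow for $\|\underline X-\underline Y\|^2$ start from component matrices of total norm at most $p$. By Cauchy–Schwarz, the squared distance traveled by time $t$ is at most $t$ times the initial loss. So the size at time $t$ is at most $(p+t)^{12}$. By Theorem 3(i), for Gaussian $\underline X$ and $R=p+m$, the relative residual is with high probability at least $1/(K\log(p+t)\log\log(p+t))$ as long as $\log(p+t)\le p/(K(m+\log p))$. This holds even when $m\ge1$, so that a perfect fit exists.

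- *A single typical rank.* Stegeman (2006) asked whether degeneracy is always tied to a two-valued typical rank. For $1\le m\le p$, almost every $(p+m)\times p\times2$ array has rank $p+m$ (Ten Berge & Kiers, 1999). Deleting $m$ rows does not increase the size of a decomposition. So for independent $N(0,1/p)$ entries, every real rank decomposition has size at least $p^{-K}2^{p/(2m)}$ with high probability. Exponentially large cancellation therefore occurs in formats with a single typical rank, although the components remain finite.

- *Symmetric slices.* If $X_1$ and $X_2$ are symmetric, we can take $f_j=g_j$ in Lemma 3. Hence Theorem 1 also holds for decompositions with $a_r=b_r$ and unrestricted real $c_r$.

Some questions remain open. The bounds in Theorem 3 differ by a factor $(\log\log\kappa)^4$, and the upper bound is proved only for fixed $\kappa$. Moreover, all our arguments concern arrays with two slices, and we make no claim about a corresponding law for three or more slices.
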